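# A Short Proof for Fair Consensus Clustering in Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

*Fair consensus clustering* asks for one fair clustering, or more generally $k$ of them, at small total distance from $m$ given clusterings of $n$ points. Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] showed that a $\gamma$-approximation for *closest fair clustering* yields single-pass algorithms with factor $\gamma+1.995$ for $k=1$ and $1.0151\gamma+1.99951$ for general $k$. Their proof combines three streaming data structures with several case analyses.

We give a short proof of these results. One averaging argument replaces the case analyses. One sampling rule replaces the data structures: when a buffer fills, remove its closest pair and keep one of the two, at random, with doubled weight. We use only the inequalities of Markov and Hoeffding and the classical Pivot algorithm. The proof also improves both factors to $(1+\varepsilon)(\gamma+15/8)$ and stores only $O(k\log^4 m)$ clusterings from the stream.

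**Keywords:** Consensus Clustering, Fairness, Streaming Algorithms, Coresets

## 1 Introduction

A dataset can often be partitioned in many reasonable ways. *Consensus clustering* summarizes these partitions by one that disagrees with them on as few pairs of points as possible. When the points are people, the summary may also have to be fair, for example by representing each protected group proportionally in every cluster [11]. Chakraborty et al. [9] introduced this fair variant. They obtained a $(\gamma+2)$-approximation from any $\gamma$-approximation for finding the fair clustering closest to a given one.

Chakraborty, Chatterjee, Das and Nguyen [8] improved the factor to $\gamma+1.92$, extended it to $k$ representatives, and gave streaming algorithms. Their main theorem concerns $k$ representatives in a stream. Its algorithm runs a grid of samplers indexed by distance scales and sampling rates, a monotone faraway sampler [5], and a streaming coreset [4]. The analysis separates the cheap groups of an optimal solution from the expensive ones. It then divides each expensive group into near, far, dense middle and sparse middle parts. The offline theorem and the streaming $1$-median theorem have case analyses of their own.

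How much of this machinery is needed? We show that one lemma about three random inputs and one elementary coreset suffice for the main theorem. The other theorems follow from the same lemma.

### 1.1 Our Contribution

Write $r=\gamma+15/8$, and let $\varepsilon\in(0,1)$ be a constant.

**Fair Consensus Clustering.** For a single representative we prove the following.

- There is an offline $r$-approximation (Theorem 1), and a $(1+\varepsilon)r$-approximation in $O(n\log m)$ space for streams in arbitrary order (Theorem 2). These imply Theorems 1 and 3 of [8], whose factors are $\gamma+1.92$ and $\gamma+1.995$.

**$k$-Median Fair Consensus Clustering.** For $k$ representatives we prove the following.

- There is an offline $r$-approximation (Theorem 3), and a streaming $(1+\varepsilon)r$-approximation that stores $O(k\log^4m)$ clusterings (Theorem 4). These imply Theorems 4 and 5 of [8], whose factors are $\gamma+1.92$ and $1.0151\gamma+1.99951$.

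Our algorithms meet the time and space bounds of [8] and, like theirs, work for any constraint. For two colors, [9] provides $\gamma=1$, $17$ and $33$ for the ratios $1:1$, $p:1$ and $p:q$. The streaming $k$-median factors $3.01461$, $19.25621$ and $35.49781$ of [8] thus become $2.875+\varepsilon$, $18.875+\varepsilon$ and $34.875+\varepsilon$.

**Proof Overview.** We keep the candidates of [8], which are fair clusterings close to an input or to the majority vote of three inputs. Let $Q$ be the expected number of pairs on which two random inputs both disagree with the optimum. If $Q$ is large, a random input gives a good candidate. If $Q$ is small, a random majority vote does.

This argument works for weighted inputs and against any fair solution. We can therefore apply it to a coreset, provided the coreset preserves the cost of the optimum as well as the costs of the candidate solutions. So the coreset supplies its own candidates, and the other two samplers of [8] are unnecessary. We construct the coreset from scratch, using the pigeonhole principle and Hoeffding's inequality.

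### 1.2 Other Related Works

The candidate set, and the passage from one representative to $k$, come from [8], which adapts the framework of Chakraborty, Das and Krauthgamer [10] for permutations. Carmel, Das and Nguyen [7] simplified the $1$-median analysis of [10] by averaging the slack in the triangle inequality over a few random inputs. Lemma 3.2 is a constrained, weighted form of their idea, and $2Q$ is their expected slack. Section 4 selects a candidate by Indyk's sampling method [16], as do [7, 8] and the recent work [3] on unconstrained consensus clustering. The papers [3, 7] do not treat fairness or $k$ representatives, and we know of no proof of the main theorem of [8] other than the original.

Solving a clustering problem on a coreset is standard [14], and small streaming coresets are already known [4, 12]. Our hierarchy of buffers follows the *compactors* of quantile sketches [1, 17], which Karnin and Liberty [18] extended to other sums of functions. Keeping a random member of each nearby pair appears in kernel coresets [19] and in survey sampling [13]. What we add is a short proof that this rule gives *relative* error for $k$-median in any metric (Lemma 6.1).

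## 2 Preliminaries

Let $V$ be a set of $n\ge2$ points. A graph on $V$ is a set of unordered pairs, and we identify a clustering with the graph of its co-clustered pairs. The distance $\operatorname{dist}(G,H)=|G\triangle H|$ is a metric on graphs. An arbitrary nonempty family of clusterings is designated *fair*.

**Definition 2.1 (Closest fair clustering).** A *$\gamma$-approximation for closest fair clustering*, where $\gamma\ge1$, maps each clustering $C$ to a fair clustering $\phi(C)$ such that $\operatorname{dist}(C,\phi(C))\le\gamma\operatorname{dist}(C,F)$ for every fair $F$.

Throughout, we are given such an algorithm $\phi$, with running time $t_1(n)$. As in [8], it is a black box whose own workspace is not counted.

**Definition 2.2 ($k$-median fair consensus clustering).** For a multiset $P$ with positive weights $w$ and a nonempty set $\mathsf Z$, let
$$\operatorname{Obj}(P,\mathsf Z)=\sum_{X\in P}w(X)\min_{Z\in\mathsf Z}\operatorname{dist}(X,Z).$$
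The input is a multiset $\mathcal I$ of $m\ge2$ clusterings of unit weight. The goal is to minimize $\operatorname{Obj}(\mathcal I,\mathsf Z)$ over sets $\mathsf Z$ of at most $k$ fair clusterings. The minimum is denoted $\mathrm{OPT}$.

We write $\operatorname{Obj}(P,Z)$ when $\mathsf Z=\{Z\}$.

**Streaming Model.** We use the models of [8], in which $m$ is known in advance. Each stream item says whether one pair of points is co-clustered in one input. In an *insertion-only stream*, the items of each input arrive consecutively. In a *generalized insertion-only stream*, their order is arbitrary. In either model, union–find recovers any input chosen in advance using $O(n)$ words. We store clusterings as arrays of $n$ labels and compute distances in $O(n^2)$ time.

**Tools.** Given a graph and an ordering of $V$, the algorithm *Pivot* repeatedly forms a cluster from the first unclustered vertex and its unclustered neighbors.

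**Fact 2.3 (Ailon, Charikar and Newman [2]).** For any graph $G$ and a uniformly random ordering, the output $C$ of Pivot satisfies $\mathbf E\operatorname{dist}(C,G)\le3\min_D\operatorname{dist}(D,G)$, where $D$ ranges over all clusterings.

**Fact 2.4 (Hoeffding [15]).** Let $\xi_i$ be independent with $|\xi_i|\le a_i$, and let $\lambda>0$. Each of the events $\sum_i(\xi_i-\mathbf E\xi_i)\ge\lambda$ and $\sum_i(\xi_i-\mathbf E\xi_i)\le-\lambda$ has probability at most $\exp\bigl(-\lambda^2/(2\sum_i a_i^2)\bigr)$.

All our theorems hold with probability at least $1-1/m$. Larger constants give $1-m^{-c}$ for any fixed $c$. The offline algorithms of [8] are randomized too, through the correlation clustering algorithm [6] that they call.

## 3 Fair Consensus Clustering: An Averaging Argument

In this section we prove the lemma behind all our approximation factors. Its first consequence is the following.

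**Theorem 1.** *There is a $(\gamma+15/8)$-approximation algorithm for $1$-median fair consensus clustering that runs in time $O(m^4n^2+m^3t_1(n))$.*

**Description of the algorithm.** Each of our algorithms first draws and stores $R=\lceil\log_{4/3}(3m^4)\rceil$ independent uniformly random orderings of $V$. Once they are drawn, the following procedure is a fixed function of three clusterings.

> **Algorithm 1:** $\operatorname{Fit}(X_1,X_2,X_3)$
> 1. Let $G$ consist of the pairs that belong to at least two of $X_1,X_2,X_3$.
> 2. Run Pivot on $G$ with each of the $R$ orderings, and let $C$ be the output closest to $G$.
> 3. Return $\phi(C)$.

Adjacency in $G$ can be read from the labels, so Fit takes $O(n^2\log m+t_1(n))$ time and $O(n)$ extra words. Pivot leaves a clustering unchanged, so $\operatorname{Fit}(X,X,X)=\phi(X)$. The *candidates* of a multiset $P$ are
$$\operatorname{Cand}(P)=\{\operatorname{Fit}(X_1,X_2,X_3):X_1,X_2,X_3\in P\}.$$
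The offline algorithm returns the member of $\operatorname{Cand}(\mathcal I)$ with the smallest objective.

**Analyzing the approximation factor.** Call the orderings *good* if, for every triple of inputs with majority graph $G$ and every fair $F$,
$$\operatorname{dist}(\operatorname{Fit}(X_1,X_2,X_3),F)\le5(\gamma+1)\operatorname{dist}(G,F).\tag{1}$$

**Lemma 3.1.** *The orderings are good with probability at least $1-1/(3m)$.*

*Proof.* By Fact 2.3 and Markov's inequality, one run of Pivot exceeds $4\min_D\operatorname{dist}(D,G)$ with probability at most $3/4$. So, except with probability $m^3(3/4)^R\le1/(3m)$, every triple has $\operatorname{dist}(C,G)\le4\operatorname{dist}(F,G)$ for all fair $F$. Then $\operatorname{dist}(C,F)\le5\operatorname{dist}(G,F)$, and
$$\operatorname{dist}(\phi(C),F)\le\operatorname{dist}(\phi(C),C)+\operatorname{dist}(C,F)\le(\gamma+1)\operatorname{dist}(C,F).\qquad\square$$

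**Lemma 3.2 (Averaging).** *Fix good orderings, a nonempty weighted multiset $P$ of inputs, and a fair clustering $F$. Draw $X_1,X_2,X_3$ independently from $P$ in proportion to the weights. Then*
$$\min\bigl\{\mathbf E\operatorname{Obj}(P,\phi(X_1)),\ \mathbf E\operatorname{Obj}(P,\operatorname{Fit}(X_1,X_2,X_3))\bigr\}\le r\operatorname{Obj}(P,F).$$
*In particular, some $Z\in\operatorname{Cand}(P)$ has $\operatorname{Obj}(P,Z)\le r\operatorname{Obj}(P,F)$.*

*Proof.* Scale the total weight to $1$. Put
$$I_i=X_i\triangle F,\qquad A=\mathbf E|I_1|=\operatorname{Obj}(P,F),\qquad Q=\mathbf E|I_1\cap I_2|.$$
We have $\operatorname{dist}(X_1,X_2)=|I_1|+|I_2|-2|I_1\cap I_2|$ and $\operatorname{dist}(X_1,\phi(X_1))\le\gamma|I_1|$. By independence and the triangle inequality,
$$\mathbf E\operatorname{Obj}(P,\phi(X_1))=\mathbf E\operatorname{dist}(X_2,\phi(X_1))\le(\gamma+2)A-2Q.\tag{2}$$
The majority graph $G$ disagrees with $F$ only on pairs that lie in at least two of $I_1,I_2,I_3$. Hence $\mathbf E\operatorname{dist}(G,F)\le3Q$. The triangle inequality through $F$, together with (1), gives
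$$\mathbf E\operatorname{Obj}(P,\operatorname{Fit}(X_1,X_2,X_3))\le A+15(\gamma+1)Q.\tag{3}$$
If $Q\ge A/16$, then (2) is at most $rA$. Otherwise (3) is at most $\bigl(\gamma+2-\frac{\gamma+1}{16}\bigr)A\le rA$, since $\gamma\ge1$. $\square$

*Proof of Theorem 1.* Apply Lemmas 3.1 and 3.2 with $P=\mathcal I$ and $F$ optimal. There are at most $m^3$ candidates, and each is computed and evaluated in $O(mn^2+t_1(n))$ time. $\square$

*Remark.* The parametrized factors of [8] follow in the same way. Let Fit be any $\eta$-approximate fair correlation clustering of $G$, and keep the clusterings $\phi(X)$ as additional candidates. Then (1) holds with $\eta+1$ in place of $5(\gamma+1)$. For any $\alpha>0$, splitting at $Q=\alpha A$ replaces $r$ throughout this paper by
$$\max\{\gamma+2-2\alpha,\ 1+3(\eta+1)\alpha\}.$$
This is at most each of the maxima in Theorem 2, Lemma 4.1 and Theorem 6 of [8]. In the last of these, $\eta+1=(\gamma+1)(\rho+1)$, where $\rho$ is the factor for unconstrained correlation clustering.

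## 4 Streaming Algorithm for 1-Median Fair Consensus Clustering

Lemma 3.2 bounds an expectation, so for $k=1$ uniform sampling is enough.

**Theorem 2.** *For every constant $\varepsilon\in(0,1)$, there is a $(1+\varepsilon)(\gamma+15/8)$-approximation algorithm for $1$-median fair consensus clustering in generalized insertion-only streams. It uses $O(n\log m)$ space and has query time $O(n^2\log^2m+t_1(n)\log m)$.*

Taking $\varepsilon=1/(10(\gamma+2))$ gives a factor below $\gamma+1.995$. The hidden constants then depend on $\gamma$, as they do in [8].

**Description of the algorithm.** Let $s=\lceil\varepsilon^{-1}\log_2(3m)\rceil$ and $t=\lceil18\varepsilon^{-2}\ln(6sm)\rceil$.

1. Before the stream, draw $s$ triples of input indices and a list $W$ of $t$ further indices, all independently and uniformly. During the stream, recover these inputs.
2. For each sampled triple, compute $\phi(X_1)$ and $\operatorname{Fit}(X_1,X_2,X_3)$.
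3. Among these $2s$ candidates, return one that minimizes $\operatorname{Obj}(W,\cdot)$.

*Proof of Theorem 2.* We store $O(\log m)$ arrays of length $n$, make $2s$ calls to Fit, and compute $2st$ distances. This gives the space and time bounds.

Fix good orderings. By Lemma 3.2 and Markov's inequality, each triple fails to give a candidate of objective at most $(1+\varepsilon)r\,\mathrm{OPT}$ with probability at most $1/(1+\varepsilon)\le2^{-\varepsilon}$. All $s$ triples fail with probability at most $1/(3m)$.

Now fix the candidates and let $Z$ be the best one for $\mathcal I$. We follow Indyk's argument [16]. Let $Z'$ be another candidate, let $b$ and $b'$ be the average distances of $Z$ and $Z'$ to the inputs, and suppose $b'>(1+\varepsilon)b$. Put $D=\operatorname{dist}(Z,Z')$, so $0<D\le b+b'$. For a uniform input $X$, the difference $\operatorname{dist}(X,Z')-\operatorname{dist}(X,Z)$ lies in $[-D,D]$ and has mean
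$$b'-b\ge\frac{\varepsilon}{2+\varepsilon}(b+b')\ge\frac{\varepsilon D}{3}.$$
By Fact 2.4, $\operatorname{Obj}(W,Z')\le\operatorname{Obj}(W,Z)$ has probability at most $e^{-t\varepsilon^2/18}\le1/(6sm)$. So some such $Z'$ is returned with probability at most $1/(3m)$.

Together with Lemma 3.1, this gives the factor $(1+\varepsilon)^2r$ with probability at least $1-1/m$. Replace $\varepsilon$ by $\varepsilon/3$. $\square$

## 5 $k$-Median Fair Consensus Clustering

The same candidates serve for $k$ representatives.

**Theorem 3.** *There is a $(\gamma+15/8)$-approximation algorithm for $k$-median fair consensus clustering that runs in time $O(m^{3k+1}n^2+m^3t_1(n))$.*

**Description of the algorithm.** For a weighted multiset $P$ of inputs, $\operatorname{Solve}(P)$ computes $\operatorname{Cand}(P)$ and tabulates the distances between the candidates and the members of $P$. It then tries all sets of $k$ candidates and returns one that minimizes $\operatorname{Obj}(P,\cdot)$. If there are fewer than $k$ candidates, it returns them all. With $p=|P|$, the running time is
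$$O\bigl(p^3(n^2\log m+t_1(n))+p^4n^2+p^{3k+1}\bigr),\tag{4}$$
where the last term bounds $\binom{p^3}{k}kp$.

**Lemma 5.1.** *If the orderings are good, then $\operatorname{Obj}(P,\operatorname{Solve}(P))\le r\operatorname{Obj}(P,\mathsf F)$ for every set $\mathsf F$ of at most $k$ fair clusterings.*

*Proof.* Partition $P$ according to the nearest member of $\mathsf F$. Apply Lemma 3.2 to each nonempty part and its member of $\mathsf F$, and add the inequalities. This yields at most $k$ members of $\operatorname{Cand}(P)$ whose objective is at most $r\operatorname{Obj}(P,\mathsf F)$. Adding further candidates cannot increase the objective. $\square$

*Proof of Theorem 3.* Run $\operatorname{Solve}(\mathcal I)$, and use Lemmas 3.1 and 5.1 and the bound (4). $\square$

## 6 Streaming $k$-Median Fair Consensus Clustering

We now prove the main theorem.

**Theorem 4.** *For every constant $\varepsilon\in(0,1)$, there is a $(1+\varepsilon)(\gamma+15/8)$-approximation algorithm for $k$-median fair consensus clustering in insertion-only streams. It keeps $O(kn\log^4m)$ words during the stream and has update time $O(k^2n^2\log^7m)$ per input. Its query time is*
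$$O\bigl((k\log(mn))^{O(k)}n^2+k^3t_1(n)\log^{12}m\bigr).$$

Taking $\varepsilon=0.01$ gives a factor below $1.01\gamma+1.9$, and hence Theorem 5 of [8].

**Description of the algorithm.** We keep buffers $B_0,B_1,\dots$, which are multisets and are initially empty. The integer $N$ is chosen below. Each arriving input $x$ is processed by $\operatorname{Insert}(x,0)$.

> **Algorithm 2:** $\operatorname{Insert}(x,j)$
> 1. Add $x$ to $B_j$.
> 2. If $|B_j|=N+k$, remove a closest pair from $B_j$, breaking ties by order of entry. Choose one member $y$ of the pair by a fair coin, and call $\operatorname{Insert}(y,j+1)$.

At the end of the stream, let $P$ be the union of the buffers, where each member of $B_j$ has weight $2^j$. The algorithm returns $\operatorname{Solve}(P)$.

At most $m/2^j$ points ever enter level $j$. So only the first $L=\lfloor\log_2m\rfloor+1$ buffers are used, and they hold at most $L(N+k)$ points.

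**Analyzing the approximation factor.** The next lemma holds in any metric space.

**Lemma 6.1 (Halving).** *Let $\varepsilon,\delta\in(0,1)$ and $N=\lceil16L^2\varepsilon^{-2}\ln(2L/\delta)\rceil$. For every fixed nonempty set $\mathsf Z$ of at most $k$ points, with probability at least $1-\delta$,*
$$(1-\varepsilon)\operatorname{Obj}(\mathcal I,\mathsf Z)\le\operatorname{Obj}(P,\mathsf Z)\le(1+\varepsilon)\operatorname{Obj}(\mathcal I,\mathsf Z).$$

*Proof.* Let $f(x)=\min_{Z\in\mathsf Z}\operatorname{dist}(x,Z)$, and let $f(S)$ be the unweighted sum of $f$ over a multiset $S$. Let $S_j$ be the sequence of all points that enter level $j$, and let $B_j$ denote the final contents of that buffer.

Fix $j$ and condition on the coins of the lower levels. This determines $S_j$. It therefore determines $B_j$ and the pairs $(x_i,y_i)$ removed at level $j$, since the coins of level $j$ only decide which member of a pair moves up. Hence
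$$f(B_j)+2f(S_{j+1})-f(S_j)=\sum_i\sigma_ia_i,\qquad a_i=|f(x_i)-f(y_i)|,$$
where the $\sigma_i$ are independent uniform signs. The pairs are disjoint, so $\sum_ia_i\le f(S_j)$.

We next bound each $a_i$. Just before the $i$-th removal, the buffer holds $N+k$ members of $S_j$. Sort them by increasing $f$. The last $N$ sum to at most $f(S_j)$, so each of the first $k+1$ has $f\le f(S_j)/N$. Two of these $k+1$ share a nearest point of $\mathsf Z$, and so are within distance $2f(S_j)/N$ of each other. Since the removed pair is a closest one,
$$a_i\le\operatorname{dist}(x_i,y_i)\le 2f(S_j)/N.$$

It follows that $\sum_ia_i^2\le2f(S_j)^2/N$. Put $\theta=\varepsilon/(2L)$. By Fact 2.4, except with probability $2e^{-\theta^2N/4}\le\delta/L$,
$$|f(B_j)+2f(S_{j+1})-f(S_j)|\le\theta f(S_j).\tag{5}$$
(If all $a_i$ vanish, this is trivial.) So with probability at least $1-\delta$, (5) holds for all $j<L$.

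Finally, let $\Phi_j=\sum_{h<j}2^hf(B_h)+2^jf(S_j)$. Then $\Phi_0=\operatorname{Obj}(\mathcal I,\mathsf Z)$, and $\Phi_L=\operatorname{Obj}(P,\mathsf Z)$ because $S_L$ is empty. Multiplying (5) by $2^j$ gives $|\Phi_{j+1}-\Phi_j|\le\theta\Phi_j$. The lemma follows from $(1-\theta)^L\ge1-\varepsilon$ and $(1+\theta)^L\le e^{\varepsilon/2}\le1+\varepsilon$. $\square$

*Proof of Theorem 4.* Fix good orderings and an optimal solution $\mathsf F^*$. Consider the family consisting of $\mathsf F^*$ and all nonempty sets of at most $k$ members of $\operatorname{Cand}(\mathcal I)$. It has at most $m^{3k}+1$ members and does not depend on the coins of Algorithm 2. Choose $N$ as in Lemma 6.1 with $\delta=1/(2m(m^{3k}+1))$. With probability at least $1-1/(2m)$, the conclusion of that lemma holds for the whole family.

The output $\mathsf Z=\operatorname{Solve}(P)$ belongs to the family, because $P$ consists of inputs. By Lemma 5.1,
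$$(1-\varepsilon)\operatorname{Obj}(\mathcal I,\mathsf Z)\le\operatorname{Obj}(P,\mathsf Z)\le r\operatorname{Obj}(P,\mathsf F^*)\le(1+\varepsilon)r\,\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/3$ gives the claimed factor. Including Lemma 3.1, the failure probability is below $1/m$.

For the resource bounds, note that $N=O(k\log^3m)$. So the buffers hold $O(k\log^4m)$ clusterings, and the orderings take $O(n\log m)$ further words. An update finds at most $L$ closest pairs, each in $O((N+k)^2n^2)$ time. The query time is (4) with $p=O(k\log^4m)$. $\square$

*Remark (workspace of the query).* Suppose the memory used after the stream is also counted. When $\phi$ runs in polynomial time, the bound $O(k^2n\operatorname{polylog}(mn))$ of [8] still holds, with the same query time. If $k^2\le n$, keep only the distance table, which has $O(k^4\log^{16}m)=O(k^2n\log^{16}m)$ entries, and recompute the $k$ chosen candidates at the end. If $k^2>n$, keep no table and recompute each candidate whenever it is needed. Then $t_1(n)=k^{O(1)}$, so the extra work is absorbed by the first term of the query time.

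## 7 Conclusion and Future Work

The main theorem of [8] follows from two elementary facts. A random input or a random majority of three gives a good candidate, and random halving of closest pairs preserves $k$-median costs. We have not optimized the constant $15/8$ or the powers of $\log m$. Algorithm 2 compares whole inputs, so the question raised in [8] of handling $k>1$ in generalized insertion-only streams is not settled by our argument.
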